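\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{innerproc}{Procedure}
\newenvironment{procedure}[1]{\renewcommand\theinnerproc{#1}\innerproc}{\endinnerproc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rad}{\operatorname{rad}}

\begin{document}

\begin{center}
{\Large Doubly Robust Estimation of Local Average Treatment Effects When Compliers Are Rare}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} The doubly robust (DR) estimators of the local average treatment effect (LATE) and the local average treatment effect on the treated (LATT) due to S\l oczy\'nski, Uysal, and Wooldridge have error of order $1/(\kappa\sqrt N)$, where $\kappa$ is the share of compliers. So do the usual efficient estimators. We show that this order is not optimal in general. The optimal rate $r_N$ is an explicit function of the distribution of the conditional probability of compliance, and it can be as small as $1/\sqrt{\kappa N}$. We construct a DR estimator that attains $r_N$ under one-sided noncompliance and $r_N\sqrt{\log N}$ otherwise, where the extra factor cannot be avoided. We also construct a DR confidence interval that is valid in finite samples and has length of the optimal order under both one-sided and two-sided noncompliance. We assume strict overlap and a known scale for the outcome and the effects. The optimality results require that the level sets of the compliance probability lie in a given Vapnik--Chervonenkis class, as they do with logit first stages, and that the expected number of compliers be at least $\log^4N$.

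\section{Introduction}

A binary instrument is informative only about the units whose treatment it changes. Imbens and Angrist (1994) made this precise by showing that the instrumental variables (IV) estimand is the average effect among compliers, the \emph{local average treatment effect (LATE)}. Tan (2006) and Fr\"olich (2007) treated instruments that are valid only conditional on covariates. LATE is then the ratio of two covariate-adjusted effects of the instrument, one on the outcome and one on the treatment. Fr\"olich and Lechner (2010) gave a similar ratio for the effect on treated compliers (LATT).

S\l oczy\'nski, Uysal, and Wooldridge (2022) [SUW] estimate both ratios by \emph{inverse probability weighted regression adjustment (IPWRA)}. Their main result is that the estimators are doubly robust (DR): they are consistent and asymptotically normal if either the model for the instrument propensity score or the models for the outcome and the treatment are correct. Other DR estimators appear in Tan (2006), Ogburn, Rotnitzky, and Robins (2015), Chernozhukov et al.\ (2018), and Sun and Tan (2022). Ma (2023) and Smucler, Lanni, and Masip (2025) study confidence sets that invert a DR score test and remain valid with weak instruments.

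All of these methods estimate the numerator with an error of order $N^{-1/2}$. If $\kappa$ is the share of compliers, the error in LATE is therefore of order $1/(\kappa\sqrt N)$, and consistency requires $N\kappa^2\to\infty$. The efficiency bound of Fr\"olich (2007) has the same order, which makes this requirement look unavoidable.

It is known that covariates which predict compliance can improve precision. Joffe and Brensinger (2003) and Coussens and Spiess (2021) weight observations by the first stage, which changes the estimand when effects are heterogeneous. Abadie, Gu, and Shen (2024) select groups with a strong first stage. Closest to this paper, Hazard and L\"owe (2023) keep LATE as the target and obtain a smaller asymptotic variance in experiments by discarding covariate cells with an insignificant first stage. We take from this work the idea of discarding observations. To our knowledge, it has not been determined how accurately LATE itself can be estimated for a general pattern of compliance, or when the gain is compatible with uniformly valid inference and with double robustness.

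The purpose of this paper is to answer these questions. Let $c(X)$ be the conditional probability of being a complier. The optimal rate turns out to be
\[
r_N=\frac{\E\min\{c(X),u_N\}}{\kappa},\qquad\text{where}\quad \E\big[\min\{c(X),u_N\}^2\big]=\frac1N .
\]
It tends to zero exactly when $N\kappa\,c(X)\to\infty$ for a typical complier. This can hold far below the threshold $\kappa=N^{-1/2}$, even if every covariate value has some compliers. The gain comes from monotonicity and exclusion, which bound the bias from discarding a set of covariate values by the first stage on that set. The bias can thus be controlled from the data. Our procedures keep the either--or hypothesis of SUW and their estimands. We add two conditions that SUW do not impose, strict overlap and a known scale for the outcome and the effects.

Section~\ref{sec:id} gives the setting and the properties of $r_N$. Section~\ref{sec:est} constructs the estimator and bounds its error in finite samples. At a fixed distribution, its asymptotic variance can be strictly below Fr\"olich's bound. Section~\ref{sec:inf} constructs a DR confidence interval that is valid at every sample size and instrument strength. Section~\ref{sec:opt} proves matching lower bounds. In particular, the optimal length of a confidence interval is of order
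\[
\min\Big\{1,\ r_N+\frac{s}{\kappa\sqrt N}\Big\},
\]
where $s$ measures how often always-takers and never-takers share the same covariates. Section~\ref{sec:ex} presents a logit example in which IPWRA is inconsistent and our estimator converges at the rate $N^{-1/6}$. Section~\ref{sec:con} concludes.

\section{Identification of LATE and LATT}\label{sec:id}

We observe $N\ge8$ independent copies of $(Y,W,Z,X)$, with a binary instrument $Z$, a binary treatment $W$, and covariates $X$ in a Borel subset $\cX$ of a Euclidean space. The distribution may depend on $N$. As in SUW, let
\[
\eta(X)=\PP(Z=1|X),\quad \mu_z(X)=\E(Y|X,Z=z),\quad \rho_z(X)=\E(W|X,Z=z).
\]
Our first assumption collects Assumptions 1--4 of SUW.

\begin{assumption}[Valid Instrument]\label{a:iv}
$W=W(Z)$ and $Y=Y(W)$, where $[Y(0),Y(1),W(0),W(1)]\perp Z\mid X$. Moreover, $W(1)\ge W(0)$ almost surely and $\kappa\equiv\PP[W(1)>W(0)]>0$. $\square$
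\end{assumption}

\begin{assumption}[Strict Overlap]\label{a:ov}
$\varepsilon\le\eta(X)\le1-\varepsilon$ for a known $\varepsilon>0$. $\square$
\end{assumption}

\noindent Let $\tau(x)$ be the mean of $Y(1)-Y(0)$ among compliers with $X=x$, set to zero if there are none.

\begin{assumption}[Scale]\label{a:sc}
$|\tau(X)|\le1$ and $\E(e^{|Y|}\mid X,Z)\le e$. $\square$
\end{assumption}

\noindent Assumption~\ref{a:sc} is automatic for binary and fractional outcomes. After rescaling by a known constant, it also covers counts and continuous outcomes with exponential tails and bounded conditional effects.

Given $X$, the shares of always-takers, never-takers, and compliers are $\rho_0$, $1-\rho_1$, and $c\equiv\rho_1-\rho_0$. Also, $\mu_1(X)-\mu_0(X)=c(X)\tau(X)$. Noncompliance is \emph{one-sided} if $\rho_0\equiv0$ or $\rho_1\equiv1$. We call the distribution of $(W,Z,X)$ the \emph{design}.

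We treat the two parameters together. For LATE put $\omega\equiv1$ and $\cZ=\{0,1\}$. For LATT put $\omega=\eta$ and $\cZ=\{0\}$. For $A\subset\cX$ write $\1_A=\1(X\in A)$, $\PP(A)=\E\1_A$, and
\[
\delta_Y(A)=\E[\omega(\mu_1-\mu_0)\1_A],\qquad \delta_W(A)=\E[\omega c\1_A].
\]
We omit the argument when $A=\cX$. By Theorems 1 and 2 of SUW, the parameter of interest is $\tau=\delta_Y/\delta_W$. Note that $|\tau|\le1$ and $\varepsilon\kappa\le\delta_W\le\kappa$. Since $|\delta_Y(A^c)|\le\delta_W(A^c)$,
\begin{equation}\label{eq:key}
\big|\delta_Y(A)-t\,\delta_W(A)-(\tau-t)\delta_W\big|\le2\,\delta_W(A^c)\qquad\text{for all }t\in[-1,1].
\end{equation}

Keeping only the units with $X\in A$ thus creates a bias of order $\E(c\1_{A^c})$, while the sampling error falls to order $\sqrt{\PP(A)/N}$. To describe the best trade-off, let $u_N$ be the largest $u\in(0,1]$ with $\E[\min(c,u)^2]\le1/N$, and define
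\[
r_N=\E[\min(c,u_N)]/\kappa,\qquad A_N=\{x:c(x)>u_N\}.
\]

\begin{lemma}[Properties of the Rate]\label{l:rate}
(a) Both $\E(c\1_{A_N^c})$ and $\sqrt{\PP(A_N)/N}$ are at most $\kappa r_N$. For every $A$, $\kappa r_N\le\E(c\1_{A^c})+\sqrt{\PP(A)/N}$.

\noindent(b) $\frac12\min\{1,(N\kappa)^{-1/2}\}\le r_N\le\min\{1,(N\kappa^2)^{-1/2}\}$.

\noindent(c) Along a sequence of designs, $r_N\to0$ if and only if $N\kappa\,c(X)\to\infty$ in probability under the distribution of $X$ among compliers. $\square$
\end{lemma}

\begin{proof}
The first bound in (a) is immediate. If $u_N=1$ then $A_N$ is empty. Otherwise $\E[\min(c,u_N)^2]=1/N$, so $\kappa r_N\ge1/(Nu_N)$ and $u_N^2\PP(A_N)\le1/N$. These give the second bound. The third follows from the Cauchy--Schwarz inequality applied to $\E[\min(c,u_N)\1_A]$.

For the upper bound in (b), take $A=\emptyset$ and $A=\cX$. The lower bound follows from $\kappa\le\E(c\1_{A_N^c})+\PP(A_N)\le\kappa r_N+N\kappa^2r_N^2$.

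For (c), let $p(M)=\E[c\,\1(N\kappa c\le M)]/\kappa$. Splitting this expectation over $A_N^c$ and $A_N$ gives $p(M)\le r_N+Mr_N^2$. The set $A=\{N\kappa c>M\}$ has $\PP(A)\le N\kappa^2/M$, so (a) gives $r_N\le p(M)+M^{-1/2}$.
\end{proof}

\section{Doubly Robust Estimation of LATE and LATT}\label{sec:est}

The researcher chooses a working model for $\eta$ and working models for $\mu_z$ and $\rho_z$, $z\in\cZ$. Each is a class of functions of pseudo-dimension at most $v$, meaning that its subgraphs have Vapnik--Chervonenkis (VC) dimension at most $v$. This holds for any fixed monotone function of a linear index, and so for the logit, linear, and exponential models of SUW. A known function, such as $\rho_0\equiv0$, is a model with one element.

\begin{assumption}[One Correct Specification]\label{a:dr}
Either $\eta$ belongs to its working model, or $\mu_z$ and $\rho_z$ belong to theirs for every $z\in\cZ$. $\square$
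\end{assumption}

\noindent The researcher also chooses a class $\cA$ of subsets of $\cX$ that contains $\emptyset$ and $\cX$ and has VC dimension at most $v$, such as the half-spaces. This choice affects precision only. All classes are indexed by a Euclidean parameter in a jointly Borel way, so the selections below can be made measurably.

We write $\ell=\log N$ and fix $\alpha\in(0,1)$. The letter $C$ denotes constants that depend only on $\varepsilon$, $v$, and $\alpha$. We use subsamples of size $n\in[N/4,N/2]$, with empirical measure $\PP_n$, and three standard facts.
\begin{enumerate}
\item[(F1)] A class of VC dimension $v$ has at most $(k+1)^v$ traces on $k$ points (Sauer's lemma). For any probability measure and $t\in(0,1]$, a subclass whose pairwise symmetric differences have measure above $t$ has at most $e(v+1)(2e/t)^v$ members (Haussler, 1995).
\item[(F2)] For $\zeta\ge1$, with probability at least $1-e^{-\zeta}$, a sum of independent $[0,1]$-valued variables and its mean are each at most twice the other plus $C\zeta$ (Chernoff's bound).
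\item[(F3)] For a class of $[0,1]$-valued functions of pseudo-dimension at most $C$, with probability at least $1-1/N$, $\E f$ and $\PP_nf$ are each at most twice the other plus $C\ell/N$, simultaneously for all $f$ (Haussler, 1992).
\end{enumerate}

\subsection{Estimation on a Given Set}

We first need a DR estimator of the effect of $Z$ on a response $R$ within a set $D\subset\cX$. Three responses are used: $Y$, $W$, and $R_B=W-\1_B$ for $B\in\cA$. The instrument has the same effect on $R_B$ as on $W$, but $R_B$ is rarely nonzero if $B$ separates always-takers from never-takers:
\begin{equation}\label{eq:xi}
\E(R_B^2|X)\le c+\xi_B,\qquad\text{where }\ \xi_B=\rho_0\1_{B^c}+(1-\rho_1)\1_B .
\end{equation}
Under one-sided noncompliance, $\xi_B\equiv0$ for $B=\emptyset$ or $B=\cX$.

When compliers are rare, the error from fitting the working models must be much smaller than $N^{-1/2}$, even if one model is wrong. Remainders of this kind have been obtained by Wang and Shah (2024), van der Laan, Luedtke, and Carone (2024), and Gu (2026), and we do not regard them as our contribution. We need a version with exponential tails that scales with $D$. We obtain it from the usual augmented weighting score, with fitted values chosen sequentially, as in Luedtke and van der Laan (2016), by the defensive forecasting method of Vovk, Takemura, and Shafer (2005).

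Let $\nu_z(X)=\E(R|X,Z=z)$ and $d=\omega(\nu_1-\nu_0)$. A fitted value is a point $q=(g,m)$ of the box $Q=[\varepsilon,1-\varepsilon]\times[-1,1]^{\cZ}$, which contains the true value $q^*=(\eta,(\nu_z)_{z\in\cZ})$. The scores for LATE and LATT are, respectively,
\[
\phi(q)=m_1-m_0+\frac{Z(R-m_1)}{g}-\frac{(1-Z)(R-m_0)}{1-g},\qquad
\phi(q)=\frac{(Z-g)(R-m_0)}{1-g}.
\]
Put $p_1(g)=g$ and $p_0(g)=1-g$. Direct calculation gives, in both cases,
\begin{align}
\E[\phi(q)|X]-d&=(\eta-g)\sum_{z\in\cZ}\frac{\nu_z-m_z}{p_z(g)},\label{eq:bias}\\
\phi(\tilde g,m)-\phi(g,m)&=-(\tilde g-g)\sum_{z\in\cZ}\frac{\1(Z=z)(R-m_z)}{p_z(g)p_z(\tilde g)},\label{eq:dg}\\
\phi(g,\tilde m)-\phi(g,m)&=-(Z-g)\sum_{z\in\cZ}\frac{\tilde m_z-m_z}{p_z(g)}.\label{eq:dm}
\end{align}
Define the residual vector $V(q)=\big(Z-g,\ (\1(Z=z)(R-m_z))_{z\in\cZ}\big)$. Its mean given $X$ is $\bar V(q)=\Pi(q^*-q)$, where $\Pi$ is diagonal with entries in $[\varepsilon,1]$. Since $\|V\|\le2+|R|$, Assumption~\ref{a:sc} and the bound $e^y\le1+y+y^2e^{|y|}/2$ give, with $H=22$,
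\begin{equation}\label{eq:mgf}
\E[e^{b'V(q)}|X]\le1+b'\bar V(q)+H\|b\|^2\qquad\text{for }\|b\|\le1/2 .
\end{equation}

Condition on the covariates of the subsample. A \emph{candidate} $h$ assigns to every unit a value for one block of $q$, either $g$ or $m$. We use three groups of candidates, with positive weights $\pi_h$ that sum to one.
\begin{itemize}
\item Total weight $1/4$ is spread evenly over the values of the working models for $\eta$ and for $(\nu_z)_{z\in\cZ}$, rounded up to multiples of $1/n$ and clipped to the range of the block. For $R_B$ we take the candidates for $W$, subtract $\1_B$, and clip again. By (F1), applied to the subgraphs on the grid, there are at most $N^C$ such candidates.
\item Weight $1/4$ goes to the candidate $m\equiv0$.
\item Fixed weights totaling $1/2$ go to countably many step functions of $x$, chosen to be $L^2$-dense among the functions with values in each block, for every distribution of $X$.
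\end{itemize}
For unit $i$, let $q^h$ be $q$ with the relevant block replaced by the value of $h$, and let $\Delta_i^h(q)=q^h-q$. By \eqref{eq:dg} and \eqref{eq:dm}, $\phi_i(q^h)-\phi_i(q)=\Gamma_i^h(q)'V_i(q)$, where $\Gamma_i^h$ is known given the covariates, is continuous in $q$, and satisfies $\|\Gamma_i^h\|\le2\varepsilon^{-2}\|\Delta_i^h\|$. With $\lambda=\varepsilon/(20H)$, set
\[
b_i^{h\pm}(q)=\lambda\big[\Delta_i^h(q)\pm\tfrac12\varepsilon^2\Gamma_i^h(q)\big],\qquad\text{so that }\ \|b_i^{h\pm}\|\le2\lambda\|\Delta_i^h\|\le1/2 .
\]
Number the units with $X_i\in D$ as $1,\dots,k$ and start from $K_0^{h\pm}=\pi_h/2$. At step $i$, let
\[
F_i(q)=\sum_{h,\pm}K_{i-1}^{h\pm}\exp\{-H\|b_i^{h\pm}(q)\|^2\}\,b_i^{h\pm}(q),
\]
and let $q_i$ be the lexicographically smallest point of $Q$ with
\begin{equation}\label{eq:vi}
F_i(q_i)'(q-q_i)\le0\qquad\text{for all }q\in Q .
\end{equation}
Such a point exists by Brouwer's theorem, applied to the continuous map that sends $q$ to the projection of $q+F_i(q)$ on $Q$. Then update
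\[
K_i^{h\pm}=K_{i-1}^{h\pm}\exp\big\{b_i^{h\pm}(q_i)'V_i(q_i)-H\|b_i^{h\pm}(q_i)\|^2\big\}.
\]
The estimator and its radius are
\[
\hat\delta(R,D)=\frac1n\sum_{i=1}^k\phi_i(q_i),\qquad
\rad(R,D,\zeta)=C_0\left[\sqrt{\frac{\zeta\,\PP_n(U\1_D)}{N}}+\frac{\ell+\zeta}{N}\right],
\]
where $U=1$ for the responses $Y$ and $W$, and $U=R_B^2$ for the response $R_B$. Let $\phi_R=\phi(q^*)$ be the score at the true values.

\begin{lemma}[Estimation on a Given Set]\label{l:block}
Let Assumptions \ref{a:iv}--\ref{a:dr} hold. There is a constant $C_0$, depending only on $\varepsilon$ and $v$, with the following properties.

\noindent(a) Fix $R$, $D$, and $\zeta\ge1$. Given the covariates, $|\hat\delta(R,D)-\PP_n(d\1_D)|\le\rad(R,D,\zeta)$ with probability at least $1-e^{-\zeta}$. Unconditionally, the same holds with $\E(d\1_D)$ in place of $\PP_n(d\1_D)$.

\noindent(b) Let the distribution be fixed, let $R\in\{Y,W\}$, and let $D$ be independent of the subsample. Then $\hat\delta(R,D)=\PP_n(\phi_R\1_D)+o_p(N^{-1/2})$. $\square$
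\end{lemma}

\begin{proof}
Condition on the covariates. Because $Q$ is a box, $q_i+\bar V_i(q_i)\in Q$. By \eqref{eq:mgf} and \eqref{eq:vi}, the total $K_i=\sum_{h,\pm}K_i^{h\pm}$ satisfies
\[
\E(K_i|\text{past})\le K_{i-1}+F_i(q_i)'\bar V_i(q_i)\le K_{i-1}.
\]
Hence $K_k\le e^\zeta$ with probability at least $1-e^{-\zeta}$. Fix $h$, write $\Delta_i=\Delta_i^h(q_i)$ and $V_i=V_i(q_i)$, and let $S=\sum_i[\phi_i(q_i^h)-\phi_i(q_i)]$. Taking logarithms in $K_k^{h\pm}\le e^\zeta$ for both signs gives
\[
\tfrac12\varepsilon^2|S|+\sum_i\Delta_i'V_i-4H\lambda\sum_i\|\Delta_i\|^2\le\frac{\log(2/\pi_h)+\zeta}{\lambda}.
\]
By \eqref{eq:mgf}, $\exp\{-\lambda\sum_i\Delta_i'(V_i-\bar V_i)-H\lambda^2\sum_i\|\Delta_i\|^2\}$ has mean at most one. So, with probability at least $1-e^{-\zeta}$,
\[
\sum_i\Delta_i'V_i\ge\sum_i\Delta_i'\bar V_i-H\lambda\sum_i\|\Delta_i\|^2-\zeta/\lambda .
\]
Let $e_i^h$ be the distance between the value of $h$ and the true value of its block. Then
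\[
\Delta_i'\bar V_i\ge\varepsilon\|\Delta_i\|^2-\|\Delta_i\|e_i^h\ge\tfrac{\varepsilon}{2}\|\Delta_i\|^2-\tfrac1{2\varepsilon}(e_i^h)^2 .
\]
Since $5H\lambda=\varepsilon/4$, the last three displays show that, with probability at least $1-2e^{-\zeta}$,
\begin{equation}\label{eq:regret}
\Big|\sum_i[\phi_i(q_i^h)-\phi_i(q_i)]\Big|+\sum_i\|q_i^h-q_i\|^2\le C\Big[\log\frac2{\pi_h}+\zeta+\sum_i(e_i^h)^2\Big].
\end{equation}

(a) By Assumption~\ref{a:dr}, some $h$ in the first group has $e_i^h\le2/n$ for all $i$. For this $h$, the right side of \eqref{eq:regret} is at most $C(\ell+\zeta)$. By \eqref{eq:bias}, $\sum_i[\phi_i(q_i^h)-d(X_i)]$ is within $C$ of a martingale $M$.

For $R\in\{Y,W\}$, the increments of $M$ have uniformly exponential conditional tails. Bernstein's inequality gives $|M|\le C(\sqrt{\zeta k}+\zeta)$ with probability at least $1-2e^{-\zeta}$.

For $R=R_B$, the increments are bounded. Put $\Sigma=\sum_i\E(R_i^2|X_i)$ and note that $\nu_z^2\le\E(R^2|X)/\varepsilon$. Applying \eqref{eq:regret} to the zero candidate bounds the sum of squares of the $m$-blocks of the $q_i$ by $C(\Sigma+\zeta)$. The $m$-block of $q_i^h$ either equals that of $q_i$ or is within $2/n$ of the truth, so it obeys the same bound. As $\phi(q)^2\le C(R^2+\|m\|^2)$, the predictable variation of $M$ is at most $C(\Sigma+\zeta)$ on this event. Freedman's (1975) martingale version of Bernstein's inequality gives $|M|\le C(\sqrt{\zeta\Sigma}+\zeta)$, and (F2) gives $\Sigma\le2\sum_iR_i^2+C\zeta$.

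The failure probabilities total at most $7e^{-\zeta}$. Replacing $\zeta$ by $\zeta+2$ proves the conditional claim. Next, $|d|\le2$ and $d^2\le C\,\E(U|X)$. Bernstein's inequality and (F2) therefore bound $|(\PP_n-\E)(d\1_D)|$ by a radius of the same form. This proves the unconditional claim after enlarging $C_0$.

(b) Condition also on $D$. Apply \eqref{eq:regret} to fixed step functions that approximate the two blocks of $q^*$ in $L^2$. The approximation error is arbitrary, so $n^{-1}\sum_i\|q_i-q_i^*\|^2\to0$ in probability, and also in mean because it is bounded. For the $h$ used in (a), $\|q_i^h-q_i^*\|\le\|q_i-q_i^*\|+2/n$. Moreover, $|\phi(q)-\phi(q^*)|\le C(1+|R|)\|q-q^*\|$. By \eqref{eq:bias}, $\sum_i[\phi_i(q_i^h)-\phi_i(q_i^*)]$ is thus within $C$ of a martingale with variance $o(n)$. Finally, $\sum_i[\phi_i(q_i^h)-\phi_i(q_i)]=O_p(\ell)$ by \eqref{eq:regret}.
\end{proof}

\subsection{Estimation on a Selected Set}

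We select a set by adding its sampling error to a lower confidence bound on the complier mass that it misses. Estimating a bias through pairwise comparisons follows Goldenshluger and Lepski (2011).

\begin{procedure}{DR Estimator}\leavevmode
\begin{enumerate}
\item Form two subsamples of size $n=\lfloor N/2\rfloor$. On each, compute for $A\in\cA$
\[
L(A)=\max_{A',B\in\cA}\Big\{\hat\delta(R_B,A'\setminus A)-\rad\big(R_B,A'\setminus A,(3v+1)\ell\big)\Big\}_+ .
\]
\item On each subsample, choose $\hat A\in\cA$ to minimize $L(A)+\sqrt{\PP_n(A)/N}$.
\item On each subsample, compute $\hat\delta(Y,\hat A)$ and $\hat\delta(W,\hat A)$ with the set chosen on the \emph{other} subsample. Average over the two subsamples to obtain $\hat\delta_Y$ and $\hat\delta_W$.
\item Let $\hat\tau$ minimize $|\hat\delta_Y-t\hat\delta_W|$ over $t\in[-1,1]$. $\square$
\end{enumerate}
\end{procedure}

\begin{theorem}[Error of the DR Estimator]\label{t:est}
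Under Assumptions \ref{a:iv}--\ref{a:dr}, $|\hat\tau-\tau|\le C\Psi_N/\kappa$ with probability at least $1-\alpha$, where
\[
\Psi_N=\inf_{A,B\in\cA}\left\{\E(c\1_{A^c})+\sqrt{\frac{\PP(A)+\ell\,\E(\xi_B\1_A)}{N}}\right\}+\frac{\ell}{N}.\quad\square
\]
\end{theorem}

\begin{proof}
Consider one subsample and write $\delta_n(D)=\PP_n(\omega c\1_D)$. Given the covariates, the triple $(A,A',B)$ has at most $N^{3v}$ traces. Apply Lemma~\ref{l:block}(a) and (F2) to each of them with $\zeta=(3v+1)\ell$, and use \eqref{eq:xi}. With probability at least $1-2/N$, for all triples and $D=A'\setminus A$,
\[
|\hat\delta(R_B,D)-\delta_n(D)|\le\rad(R_B,D,\zeta)\le C\sqrt{\frac{\ell\,\PP_n[(c+\xi_B)\1_D]}{N}}+\frac{C\ell}{N}.
\]
Since $c\le\omega c/\varepsilon$, the right side is at most $\delta_n(D)/4+C\sqrt{\ell\,\PP_n(\xi_B\1_D)/N}+C\ell/N$. On this event $L(A)\le\delta_n(A^c)$, because $c\ge0$. Also, $\delta_n(D)\le L(A)+2\rad(R_B,D,\zeta)$. Consequently, for all $A,B\in\cA$,
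\begin{align}
L(\hat A)+\sqrt{\PP_n(\hat A)/N}&\le\delta_n(A^c)+\sqrt{\PP_n(A)/N},\label{eq:s1}\\
\delta_n(A\setminus\hat A)&\le2L(\hat A)+C\sqrt{\ell\,\PP_n(\xi_B\1_{A\setminus\hat A})/N}+C\ell/N.\label{eq:s2}
\end{align}
Fix $(A,B)$ within $\ell/N$ of the infimum in $\Psi_N$, and note that $\delta_n(\hat A^c)\le\delta_n(A^c)+\delta_n(A\setminus\hat A)$. We pass to population quantities by (F2) for the fixed pair $(A,B)$. For $\hat A$ we use (F3) with the classes $\{\1_{A'}\}$ and $\{\omega c\1_{\cX\setminus A'}\}$, $A'\in\cA$. With probability at least $1-C/N$,
\begin{equation}\label{eq:sel}
\delta_W(\hat A^c)+\sqrt{\PP(\hat A)/N}\le C\Psi_N .
\end{equation}

The set $\hat A$ is independent of the other subsample. Apply the unconditional part of Lemma~\ref{l:block}(a) to the four estimates in Step 3, with $\zeta=\log(8/\alpha)$. By (F3) and \eqref{eq:sel}, their radii are at most $C\Psi_N$. Together with \eqref{eq:key}, this gives
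\[
\sup_{|t|\le1}\big|\hat\delta_Y-t\hat\delta_W-(\tau-t)\delta_W\big|\le C\Psi_N
\]
with probability at least $1-\alpha/2-C/N$. Evaluating at $t=\tau$ and $t=\hat\tau$ yields $|\hat\tau-\tau|\delta_W\le2C\Psi_N$. If $C/N>\alpha/2$, the theorem holds after enlarging the constant, because $|\hat\tau-\tau|\le2$.
\end{proof}

\subsection{Asymptotic Variance}

We now hold the distribution fixed, as SUW do. Let $\psi=(\phi_Y-\tau\phi_W)/\delta_W$. The efficiency bound of Fr\"olich (2007) for LATE, and of Hong and Nekipelov (2010) for LATT, is $\E(\psi^2)$. The next result extends the variance reduction of Hazard and L\"owe (2023) to infinite classes of sets and to the DR setting.

\begin{theorem}[Asymptotic Normality]\label{t:clt}
Let Assumptions \ref{a:iv}--\ref{a:dr} hold for a fixed distribution with $|\tau|<1$ and $A_0\equiv\{c>0\}\in\cA$. Suppose that noncompliance is one-sided or that $\E(|\log c|\mid c>0)<\infty$. Then
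\[
\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_{i=1}^N\1(X_i\in A_0)\psi_i+o_p(1)\ \overset{d}{\to}\ \mathrm{Normal}\big(0,\E(\psi^2\1_{A_0})\big).\quad\square
\]
\end{theorem}

\begin{proof}
Taking $A=\cX$ in $\Psi_N$ and using \eqref{eq:sel} gives $\delta_W(\hat A^c)=O_p(\sqrt{\ell/N})$. Hence $\PP(A_0\setminus\hat A)=o_p(1)$. With $A=A_0$, inequality \eqref{eq:s1} reads
\[
0\le\sqrt N\,L(\hat A)\le\sqrt{\PP_n(A_0)}-\sqrt{\PP_n(\hat A)}.
\]
By the uniform law of large numbers on $\cA$, it follows that $\PP(\hat A\triangle A_0)=o_p(1)$ and $L(\hat A)=o_p(N^{-1/2})$.

Next use \eqref{eq:s2} with $A=A_0$. Under one-sided noncompliance, choose $B$ with $\xi_B\equiv0$. Otherwise, the moment condition gives
\[
\PP_n(\xi_B\1_{A_0\setminus\hat A})\le\PP_n(0<c<N^{-1/4})+N^{1/4}\,\PP_n(c\1_{\hat A^c})=o_p(1/\ell).
\]
In both cases $\delta_n(\hat A^c)=o_p(N^{-1/2})$, and by (F3) the same is true of $\delta_W(\hat A^c)$.

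Given $\hat A$, the average of $(\1_{\hat A}-\1_{A_0})\psi$ over the other subsample has mean at most $2\delta_W(\hat A^c)/\delta_W$ in absolute value, and variance $o_p(1/N)$. Lemma~\ref{l:block}(b) then shows that $(\hat\delta_Y-\tau\hat\delta_W)/\delta_W$ equals the full-sample average of $\1_{A_0}\psi$ up to $o_p(N^{-1/2})$. Finally, $(\hat\delta_Y,\hat\delta_W)$ is consistent and $|\tau|<1$, so $\hat\tau=\hat\delta_Y/\hat\delta_W$ with probability tending to one.
\end{proof}

\noindent The variance is at most $\E(\psi^2)$, whichever half of Assumption~\ref{a:dr} holds. It is strictly smaller if $\PP[c=0,\ \mathrm{Var}(Y-\tau W|X,Z)>0]>0$.

Under one-sided noncompliance this is not superefficiency. Suppose that $\rho_0\equiv0$; the other case is symmetric. The event $\{W=1,X\notin A_0\}$ is null, so it has probability $O(1/N)$ at Hellinger distance $O(N^{-1/2})$. For such nearby distributions satisfying Assumptions \ref{a:iv}--\ref{a:sc}, $\tau$ is within $O(1/N)$ of $\delta_Y(A_0)/\delta_W(A_0)$, whose influence function is $\1_{A_0}\psi$. By Le Cam's third lemma, $\hat\tau$ is regular. The usual bound does not apply here because it treats the observed distribution as locally unrestricted.

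\section{Inference}\label{sec:inf}

Theorem~\ref{t:clt} does not justify a Wald interval when compliers are rare, because the bias from selection can be as large as the standard error. We account for the bias explicitly, in the spirit of Armstrong and Koles\'ar (2021). In our setting the bound on the bias is itself a first stage, by \eqref{eq:key}, and we estimate it. To avoid a logarithmic loss, the selection step sums estimates along a chain of successively finer approximations to each set, as in Dudley's chaining argument.

\begin{procedure}{DR Interval}\leavevmode
\begin{enumerate}
\item Form three subsamples of size $\lfloor N/3\rfloor$, indicated by subscripts. Choose $\hat B\in\cA$ to minimize $\PP_1(R_B^2)$. Put $R=R_{\hat B}$, $\hat s^2=\PP_1(R^2)$, and $\mathrm{dist}(A,A')=\PP_1(R^2\1_{A\triangle A'})$.
\item Let $J=\lceil\ell\rceil$, and let $\cA_J$ contain one member of $\cA$ for each trace on the first subsample. For $1\le j<J$, let $\cA_j$ be a maximal subset of $\cA_J$ with pairwise distances above $4^{-j}\hat s^2$. For $A\in\cA_J$, let $A_{(0)}=\emptyset$ and $A_{(J)}=A$, and otherwise let $A_{(j)}$ be a nearest member of $\cA_j$.
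\item Choose $\tilde A\in\cA_J$ to maximize $\tilde\delta(A)-\sqrt{\PP_2(A)/N}$, where
\[
\tilde\delta(A)=\sum_{j=1}^J\big[\hat\delta_2(R,A_{(j)}\setminus A_{(j-1)})-\hat\delta_2(R,A_{(j-1)}\setminus A_{(j)})\big].
\]
\item With $\zeta=\log(3/\alpha)$, compute
\[
T=\rad_3(Y,\tilde A,\zeta)+\rad_3(W,\tilde A,\zeta)+2\big[\hat\delta_3(R,\tilde A^c)+\rad_3(R,\tilde A^c,\zeta)\big].
\]
Report the interval $\mathrm{CI}=\{t\in[-1,1]:|\hat\delta_3(Y,\tilde A)-t\,\hat\delta_3(W,\tilde A)|\le T\}$. $\square$
\end{enumerate}
\end{procedure}

\begin{theorem}[Coverage and Length]\label{t:ci}
Under Assumptions \ref{a:iv}--\ref{a:dr}, $\PP(\tau\in\mathrm{CI})\ge1-\alpha$. Let $s_{\cA}^2=\inf_{B\in\cA}\E\xi_B$. With probability at least $1-2\alpha$, the length of $\mathrm{CI}$ is at most $C\Phi_N/\kappa$, where
\[
\Phi_N=\inf_{A\in\cA}\left\{\E(c\1_{A^c})+\sqrt{\frac{\PP(A)}N}\right\}+\frac{s_{\cA}}{\sqrt N}+\frac{\ell^2}{N}.\quad\square
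\]
\end{theorem}

\begin{proof}
Condition on the first two subsamples. By Lemma~\ref{l:block}(a), with probability at least $1-\alpha$ the three estimates in Step 4 are within their radii of $\delta_Y(\tilde A)$, $\delta_W(\tilde A)$, and $\delta_W(\tilde A^c)$. On this event \eqref{eq:key} gives
\[
\big|\hat\delta_3(Y,\tilde A)-t\,\hat\delta_3(W,\tilde A)-(\tau-t)\delta_W\big|\le T\qquad\text{for all }|t|\le1 .
\]
Thus $\tau\in\mathrm{CI}$, and every $t\in\mathrm{CI}$ has $|t-\tau|\le2T/\delta_W$. It remains to show that $T\le C\Phi_N$. As in Theorem~\ref{t:est}, we may assume that $N$ is large.

Consider the events $\{X\in A\triangle A'\}$ and $\{X\in A\triangle A',\,W\ne\1_B\}$ for $A,A',B\in\cA$. They form a class of VC dimension at most $C$. By (F3), with probability at least $1-3/N$, their measures under $\PP$, $\PP_1$, $\PP_2$, and $\PP_3$ agree up to a factor $4$ and an additive $C\ell/N$. We work on this event. By \eqref{eq:xi}, $\hat s^2\le C(\kappa+s_{\cA}^2+\ell/N)$. For every $A$ we have $\kappa\le\E(c\1_{A^c})+\PP(A)$, and so
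\[
\sqrt{\kappa/N}\le\E(c\1_{A^c})+1/N+\sqrt{\PP(A)/N}.
\]
Hence $\hat s/\sqrt N\le C\Phi_N$.

By (F1), $|\cA_j|\le e^{Cj}$ for $1\le j\le J$. At most $e^{Cj}$ sets $D$ therefore appear at level $j$ in Step 3, and they depend only on the first subsample. Each has $\PP_1(R^2\1_D)\le5\cdot4^{-j}\hat s^2$, and the same bound holds for the symmetric difference that contains it. Hence $\PP_2(R^2\1_D)\le C(4^{-j}\hat s^2+\ell/N)$. Apply Lemma~\ref{l:block}(a) to these sets with $\zeta_j=Cj$, where $C$ is large enough that the failure probabilities total at most $\alpha/2$. The population version of the sum in Step 3 telescopes to $\delta_W(A)$. Therefore
\[
\max_{A\in\cA_J}|\tilde\delta(A)-\delta_W(A)|\le C\sum_{j=1}^J\Big(\frac{\sqrt j\,2^{-j}\hat s}{\sqrt N}+\frac\ell N\Big)\le C\Phi_N .
\]
By the choice of $\tilde A$, for every $A\in\cA_J$,
\[
\delta_W(\tilde A^c)+\sqrt{\PP_2(\tilde A)/N}\le\delta_W(A^c)+\sqrt{\PP_2(A)/N}+C\Phi_N .
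\]
Every member of $\cA$ differs from a member of $\cA_J$ on a set of $\PP_1$-measure zero, and hence of probability at most $C\ell/N$. It follows that $\delta_W(\tilde A^c)+\sqrt{\PP_3(\tilde A)/N}\le C\Phi_N$. Also, $\PP_3(R^2)\le C(\hat s^2+\ell/N)$. All three radii in Step 4 are then at most $C\Phi_N$, and on the coverage event so is $\hat\delta_3(R,\tilde A^c)$.
\end{proof}

\noindent Taking $A=\cX$ shows that the length bound never exceeds the usual order $1/(\kappa\sqrt N)$, however poorly $\cA$ is chosen.

\section{Optimality}\label{sec:opt}

Define $s^2=\E\min(\rho_0,1-\rho_1)$, which is zero under one-sided noncompliance. We first express the upper bounds in terms of $r_N$ and $s$.

\begin{corollary}[Rates]\label{c:rates}
Let Assumptions \ref{a:iv}--\ref{a:dr} hold. Suppose that $N\kappa\ge\log^4N$ and that $\cA$ contains $A_N$ and $\{\rho_0+\rho_1>1\}$.

\noindent(a) With probability at least $1-\alpha$, $|\hat\tau-\tau|$ is at most $Cr_N$ if $s=0$, and at most $Cr_N\sqrt{\log N}$ in general.

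\noindent(b) With probability at least $1-2\alpha$, $\mathrm{CI}$ has length at most $C\min\{1,\,r_N+s/(\kappa\sqrt N)\}$. $\square$
\end{corollary}

\begin{proof}
Take $A=A_N$ and $B=\{\rho_0+\rho_1>1\}$ in Theorems~\ref{t:est} and~\ref{t:ci}. Then $\xi_B=\min(\rho_0,1-\rho_1)\le1$. Apply Lemma~\ref{l:rate}(a), and note that $\ell^2/(N\kappa)\le(N\kappa)^{-1/2}\le2r_N$ by Lemma~\ref{l:rate}(b).
\end{proof}

\noindent Suppose that the first stages are logits, as in SUW. Under one-sided noncompliance the half-spaces in the regressors meet the condition on $\cA$. In the two-sided case one adds the level sets of differences of two logits, which have finite VC dimension by Macintyre and Sontag (1993).

The following lower bounds match these rates design by design. They use the two-point method (see Donoho and Liu, 1991, and Low, 1997), and they hold even if $\eta$ and the distribution of $X$ are known. Call a distribution \emph{nondegenerate} if $Y(0)$ and $Y(1)$ are binary, with means in $[1/4,3/4]$ given $X$ and the compliance type. Every design has such distributions.

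\begin{theorem}[Lower Bounds]\label{t:low}
Let $P$ be a nondegenerate distribution that satisfies Assumptions \ref{a:iv} and \ref{a:ov} and has $\eta$ in its working model.

\noindent(a) There is a distribution $P'$ with the same design, satisfying Assumptions \ref{a:iv}--\ref{a:dr}, such that every estimator has error at least $\varepsilon r_N/16$ with probability at least $1/3$ under $P$ or under $P'$.

\noindent(b) Let $\alpha\le0.1$. If an interval has coverage $1-\alpha$ whenever Assumptions \ref{a:iv}--\ref{a:dr} hold, then with $P$-probability at least $1/2$ its length is at least $C^{-1}\min\{1,\,r_N+s/(\kappa\sqrt N)\}$.

\noindent(c) Let $\cX=\mathbb R$, let $\eta\equiv1/2$ be known, and let $\cA$ consist of $\cX$ and all sets of at most two points. For large $N$ there is a finite family of distributions meeting the conditions of Corollary~\ref{c:rates} such that every estimator has error at least $C^{-1}r_N\sqrt{\log N}$ with probability at least $1/3$ under one of them. $\square$
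\end{theorem}

\begin{proof}
If the $\chi^2$ divergence for one observation is at most $1/(4N)$, the total variation distance between the samples is at most $\frac12(e^{1/4}-1)^{1/2}<0.3$.

(a) Put $t(x)=\min(c,u_N)/(8c)$, with $t=0$ where $c=0$. Where $\rho_1\ge1/2$, raise the compliers' mean of $Y(1)$ by $t$. Elsewhere $1-\rho_0>1/2$, and we lower their mean of $Y(0)$ by $t$. This defines $P'$. Given $(X,Z)$, the change moves mass at most $ct$ between two values of $(W,Y)$, each of conditional probability at least $1/8$. The divergence is thus at most $16\,\E(c^2t^2)\le1/(4N)$. The parameter rises by $\E(\omega ct)/\delta_W\ge\varepsilon r_N/8$. The two probabilities of an error of at least half this amount must sum to at least $0.7$.

(b) Suppose that an alternative satisfying the assumptions has divergence at most $1/(4N)$. Then the interval contains both parameter values with $P$-probability at least $1-2\alpha-0.3\ge1/2$. The alternative $P'$ gives the term $r_N$. If $s<N^{-1/2}$, then $\min\{1,s/(\kappa\sqrt N)\}\le2r_N$ by Lemma~\ref{l:rate}(b), and we are done.

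Otherwise put $\xi=\min(\rho_0,1-\rho_1)$ and $\theta=1/(6s\sqrt N)\le1/4$. Given $X$, convert a mass $\theta\xi$ of the never-takers with $Y(0)=0$ into compliers with $Y(0)=0$ and $Y(1)=1$. Assumptions \ref{a:iv}--\ref{a:dr} still hold. The observed distribution changes only when $Z=1$, where mass $\theta\xi$ moves from $(W,Y)=(0,0)$ to $(1,1)$. Both values have conditional probability at least $\xi/4$, so the divergence is at most $8\theta^2s^2\le1/(4N)$. The denominator $\delta_W$ rises by $a=\theta\,\E(\omega\xi)\ge\varepsilon s/(6\sqrt N)$. Since $\tau\le1/2$, the parameter rises by
\[
\frac{a(1-\tau)}{\delta_W+a}\ge\frac14\min\{1,a/\kappa\}.
\]
Use whichever of the two alternatives moves the parameter more.

(c) Let $M=\lfloor\sqrt N\rfloor$ and let $X$ be uniform on $\{0,\dots,M\}$. Under $P_0$, all units with $X=0$ are compliers, the others are always-takers or never-takers with equal probability, and $Y(0)=Y(1)$ is an independent fair coin. For $j=1,\dots,M$, obtain $P_j$ by making the conversion in (b) at $X=j$ only, with mass $\theta=[(M+1)\log M/(8N)]^{1/2}$.

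All of these distributions meet the conditions of Corollary~\ref{c:rates} for large $N$. They have $\kappa\ge1/(M+1)$, so Lemma~\ref{l:rate}(a) with $A=\{0,j\}$ gives $r_N\le CN^{-1/4}$. The parameter is zero under $P_0$, and under each $P_j$ it is $\theta/(1+\theta)\ge C^{-1}N^{-1/4}\sqrt{\log N}$.

The functions $dP_j/dP_0-1$ have disjoint supports and second moment $4\theta^2/(M+1)$ under $P_0$. The $\chi^2$ divergence of $M^{-1}\sum_jP_j^N$ from $P_0^N$ is therefore at most
\[
M^{-1}\exp\{4N\theta^2/(M+1)\}=M^{-1/2}\to0 .
\]
The argument in (a), applied to $P_0$ and this mixture, completes the proof.
\end{proof}

\noindent Consider designs that meet the conditions of Corollary~\ref{c:rates} and have a correct model for $\eta$. Under one-sided noncompliance, consistent estimation uniformly over the outcome distribution is possible if and only if $N\kappa\,c(X)\to\infty$ among compliers, and the same condition characterizes when valid intervals can shrink. With two-sided noncompliance, shrinking intervals require in addition that $s=o(\kappa\sqrt N)$. There are thus designs in which $\hat\tau$ is consistent although no valid interval shrinks.

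\section{An Example}\label{sec:ex}

Let $X$ be exponential with mean $2$, let $\eta\equiv1/2$ and $\rho_0\equiv0$, and let $\rho_1(x)=\Lambda(x-a_N)$, where $\Lambda$ is the logistic function and $a_N\to\infty$. This describes a program with low take-up that rises with a skewed covariate. Every covariate value has compliers, and $\kappa\asymp e^{-a_N/2}$. Since $\Lambda(y)\asymp\min(1,e^y)$, integration gives, for $\kappa^2\lesssim u\le1$,
\[
\E\min(c,u)\asymp\kappa u^{1/2},\qquad\E[\min(c,u)^2]\asymp\kappa u^{3/2}.
\]
For $N^{-1}\log^4N\le\kappa\le N^{-1/4}$ it follows that $u_N\asymp(N\kappa)^{-2/3}$ and $r_N\asymp(N\kappa)^{-1/3}$. With $\cA$ the class of half-lines, both our estimator and our interval attain this rate.

Now let $Y(0)=Y(1)$ be an independent fair coin, so that all the logit models of SUW are correct. The numerator of their LATT estimator depends only on $(Y,Z,X)$, whose distribution does not change with $N$. Multiplied by $\sqrt N$, it has a nondegenerate normal limit. The denominator is the take-up rate among eligible units, which is $\kappa[1+o_p(1)]$. The error is therefore of exact order $1/(\kappa\sqrt N)$. The same is true for LATE, and for augmented weighting estimators, even if the true denominator is supplied.

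These estimators are rate-suboptimal throughout the range above once $\kappa=o(N^{-1/4})$. At $\kappa=N^{-1/2}$ they are inconsistent, whereas $r_N\asymp N^{-1/6}$.

\section{Conclusion}\label{sec:con}

We have shown that the either--or hypothesis of SUW supports estimation and finite-sample inference for LATE and LATT at rates that can be polynomially faster than $1/(\kappa\sqrt N)$. What governs precision is the distribution of the compliance probability and, for inference, the mixing of always-takers with never-takers.

The results have three limits. The lower bounds concern designs with a correct propensity score model and nondegenerate outcomes. They leave room for further gains when only the regression models are correct, or when the outcome helps reveal the compliance type, as in Imbens and Rubin (1997). The rates are matched only when the expected number of compliers is at least $\log^4N$. Finally, the procedures involve large searches and conservative constants, and we have not studied their numerical performance.

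\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Abadie, A., J. Gu, and S. Shen (2024). Instrumental variable estimation with first-stage heterogeneity. \emph{Journal of Econometrics} 240.
\item Armstrong, T. B., and M. Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
\item Coussens, S., and J. Spiess (2021). Improving inference from simple instruments through compliance estimation. Preprint.
\item Donoho, D. L., and R. C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19.
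\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3.
\item Fr\"olich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. \emph{Journal of Econometrics} 139.
\item Fr\"olich, M., and M. Lechner (2010). Exploiting regional treatment intensity for the evaluation of labor market policies. \emph{Journal of the American Statistical Association} 105.
\item Goldenshluger, A., and O. Lepski (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. \emph{Annals of Statistics} 39.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Information and Computation} 100.
\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A} 69.
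\item Hazard, Y., and S. L\"owe (2023). Improving LATE estimation in experiments with imperfect compliance. Working paper.
\item Hong, H., and D. Nekipelov (2010). Semiparametric efficiency in nonlinear LATE models. \emph{Quantitative Economics} 1.
\item Imbens, G. W., and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.
\item Imbens, G. W., and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies} 64.
\item Joffe, M. M., and C. Brensinger (2003). Weighting in instrumental variables and G-estimation. \emph{Statistics in Medicine} 22.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25.
\item Luedtke, A. R., and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44.
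\item Ma, Y. (2023). Identification-robust inference for the LATE with high-dimensional covariates. Preprint.
\item Macintyre, A., and E. D. Sontag (1993). Finiteness results for sigmoidal ``neural'' networks. \emph{Proceedings of the 25th ACM Symposium on Theory of Computing}.
\item Ogburn, E. L., A. Rotnitzky, and J. M. Robins (2015). Doubly robust estimation of the local average treatment effect curve. \emph{Journal of the Royal Statistical Society, Series B} 77.
\item S\l oczy\'nski, T., S. D. Uysal, and J. M. Wooldridge (2022). Doubly robust estimation of local average treatment effects using inverse probability weighted regression adjustment. arXiv:2208.01300.
\item Smucler, E., L. Lanni, and D. Masip (2025). A note on the properties of the confidence set for the local average treatment effect obtained by inverting the score test. Preprint.
\item Sun, B., and Z. Tan (2022). High-dimensional model-assisted inference for local average treatment effects with instrumental variables. \emph{Journal of Business \& Economic Statistics} 40.
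\item Tan, Z. (2006). Regression and weighting methods for causal inference using instrumental variables. \emph{Journal of the American Statistical Association} 101.
\item van der Laan, L., A. Luedtke, and M. Carone (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\item Vovk, V., A. Takemura, and G. Shafer (2005). Defensive forecasting. \emph{Proceedings of the 10th International Workshop on Artificial Intelligence and Statistics}.
\item Wang, Y., and R. D. Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Annals of Statistics} 52.
\end{list}

\end{document}
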